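# Weak Learning of Quadratic Pseudo-Metrics Can Require a Doubly Exponentially Small Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for learning pseudo-metrics parameterized by positive semi-definite matrices. For each fixed $\epsilon\in(0,1/8]$ we construct a distribution over labeled pairs in $\mathbb{R}^n$, with rational coordinates of $O(\log n)$ bits, which one such pseudo-metric separates perfectly. Yet every such pseudo-metric with error below $1/2-\epsilon$ gives all the pairs the same distance, up to a relative error of $2^{-2^{\Omega(n)}}$. On this distribution the online algorithm POLA, without kernels and with initial threshold $1$, has error at least $1/2-\epsilon$ for $2^{2^{\Omega(n)}}$ rounds, whatever the order of the examples. Without its projection onto the semi-definite cone, it makes only polynomially many mistakes. Any batch learner that writes its matrix and threshold as fractions in binary needs $2^{\Omega(n)}$ bits to achieve error below $1/2-\epsilon$ with a pseudo-metric. The construction is a general reduction. It also shows that telling separable samples from samples on which every quadratic pseudo-metric has error at least $1/2-\epsilon$ is polynomial-time equivalent to strict semi-definite feasibility.

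## 1. Introduction

A common way to learn a distance from similar and dissimilar pairs is to fit a quadratic form and a threshold. The form defines a pseudo-metric when its matrix is positive semi-definite (PSD). Shalev-Shwartz, Singer and Ng (2004) enforce this constraint in their algorithm POLA by a projection after each update. They bound its mistakes by the squared norm of a separating solution, and derive a batch algorithm from this bound. Later work changed the regularizer (Davis et al., 2007; Jain et al., 2008), studied sample complexity (Verma & Branson, 2015), and allowed violated constraints (Ihara et al., 2019).

It is natural to hope that the dependence on the norm can be removed. The class is convex and has VC dimension $O(n^2)$. Without the PSD constraint, linear programming learns any separable sample in polynomial time. One might at least expect that, when a perfect pseudo-metric exists, it is easy to find one that does a little better than guessing.

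We show that this expectation is false. For all $n\ge10$ and $0<\epsilon\le1/8$ we construct a distribution with the following properties, where $K=(n/\epsilon)^{O(1)}$ and $\Gamma\ge2^{2^{\lfloor n/2\rfloor-4}}$.

- It is separated by a PSD matrix and a threshold, each of norm at most $K\Gamma$.
- Every PSD matrix and threshold with error below $1/2-\epsilon$ put all squared distances within relative error $K/\Gamma$ of the threshold.
- POLA, with initial threshold $1$, has error at least $1/2-\epsilon$ during its first $(\Gamma/K)^2$ rounds, even if a teacher chooses the examples.
- Without the PSD projection, it makes at most $K$ mistakes.

Thus the mistake bound of POLA is attained up to a polynomial factor, with the mistakes arriving at nearly the rate of a coin. The delay is caused by a constraint that the target itself satisfies.

The closest earlier result is Khachiyan's example of a semi-definite program with only doubly exponential solutions (see Porkolab & Khachiyan, 1997; Pataki & Touzov, 2021). O'Donnell (2017) and Raghavendra and Weitz (2017) found similar behavior in sum-of-squares proofs. These results concern solutions of an entire system, and Khachiyan's system has small solutions once one particular inequality is deleted. A learner, however, may violate many constraints. Our contribution is to convert any strict linear matrix inequality into similarity constraints of which satisfying slightly more than half already forces a solution. We then use Khachiyan's example as one input.

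Hardness of beating error $1/2-\epsilon$ is known for half-spaces and quadratic thresholds on nearly separable data (Guruswami & Raghavendra, 2006; Diakonikolas et al., 2011). Noise is essential in those results, whereas our data are separable and our size bounds are unconditional. We borrow from those works the device of placing oppositely labeled examples on the two sides of a surface.

Our results concern quadratic forms in the given coordinates, and do not cover kernels. The examples satisfy exact algebraic identities, and we make no claim about perturbed data. We have not optimized the degree of $K$ or the exponent in $\Gamma$.

Sec. 2 fixes notation. Sec. 3 gives the reduction and Sec. 4 analyzes it. We apply it to POLA in Sec. 5 and to batch learning in Sec. 6.

## 2. Problem Setting

An example consists of instances $\mathbf{x},\mathbf{x}'\in\mathbb{R}^n$ and a label $y$, which is $+1$ for similar and $-1$ for dissimilar instances. Only $\mathbf{v}=\mathbf{x}-\mathbf{x}'$ matters, so we write examples as $(\mathbf{v},y)$. A hypothesis is a symmetric matrix $A$ and a threshold $b$. It computes

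$$h(\mathbf{v})=\mathbf{v}^\top A\mathbf{v}-b$$

and predicts "similar" iff $h(\mathbf{v})\le0$. Its *error* under a distribution is the probability of a wrong prediction. Its *loss* on an example is $\ell=\max\{0,\,1+y\,h(\mathbf{v})\}$. A set of examples is *separable* if some $A\succeq0$ and $b\ge1$ have zero loss on all of them.

POLA starts from $A_1=0$ and a threshold $b_1$, which we assume is at least $1$. On an example with loss $\ell$ it sets

$$\alpha=\frac{\ell}{1+\|\mathbf{v}\|^4},\qquad \hat A=A_\tau-y\alpha\,\mathbf{v}\mathbf{v}^\top,\qquad \hat b=b_\tau+y\alpha. \tag{1}$$

It then lets $b_{\tau+1}=\max\{\hat b,1\}$, and obtains $A_{\tau+1}$ by replacing the negative eigenvalue of $\hat A$, if there is one, by zero. By *unprojected POLA* we mean the variant with $A_{\tau+1}=\hat A$.

Suppose that $A^\star\succeq0$ and $b^\star\ge1$ have zero loss, and that $R\ge1+\|\mathbf{v}\|^4$ for all examples. By Thm. 1 of Shalev-Shwartz et al. (2004), POLA makes at most

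$$R\left(\|A^\star\|_F^2+(b^\star-b_1)^2\right) \tag{2}$$

mistakes. The same bound holds for unprojected POLA with any symmetric $A^\star$. Indeed, Eq. (1) reduces the squared distance to $(A^\star,b^\star)$ by at least $\ell^2/R$, and raising the threshold to $1$ does not increase that distance.

The input to our reduction is a list of symmetric $d\times d$ integer matrices $M_1,\dots,M_p$, with entries of magnitude at most $L\ge1$. Define

$$\Gamma=\min\{\operatorname{tr}X\;:\;X\in\operatorname{span}(M_1,\dots,M_p),\ X\succeq I\},$$

with $\Gamma=\infty$ if the span contains no positive definite matrix.

For a polynomial $F$, let $\|F\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and it bounds $|F|$ at every point with coordinates in $[-1,1]$.

## 3. A Reduction

We place examples in close pairs on the two sides of a quadric surface. A hypothesis that beats guessing must nearly vanish at many points of the surface. We first choose the points so that this determines the hypothesis almost completely. We then embed the surface in a way that encodes $M_1,\dots,M_p$.

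### 3.1. Test Sets

Let $0<\epsilon\le1/8$ and $0<\eta\le1$. A finite set $T\subset(0,1]^N$ is an *$(\epsilon,\eta)$-test set* if, for every polynomial $F$ of degree at most $8$, at most a $2\epsilon$ fraction of its points satisfy $|F|<\eta\|F\|_1$. Write $G_Q=\{1/Q,2/Q,\dots,1\}$.

Part (a) of the next lemma is a quantitative form of the Schwartz–Zippel argument. Part (b) uses a standard Kronecker-type substitution and is needed only in Sec. 6.

**Lemma 1**

*(a) For $Q=\lceil32/\epsilon\rceil$, the grid $G_Q^N$ is an $(\epsilon,\eta)$-test set, where $1/\eta$ is an integer of size $(N/\epsilon)^{O(1)}$.*

*(b) For fixed $\epsilon$, a rational $\eta$ and a rational $(\epsilon,\eta)$-test set can be computed in time polynomial in $N$.*

**Proof:** Let $f$ be univariate of degree at most $D$. Then

$$|f(x)|<(4Q)^{-D}\|f\|_1\quad\text{for at most $D$ points }x\in G_Q. \tag{3}$$

Indeed, the Lagrange basis polynomials of any $D+1$ points of $G_Q$ have norm at most $(2Q)^D$. If the inequality held at all of these points, interpolation would give $\|f\|_1<(D+1)2^{-D}\|f\|_1\le\|f\|_1$.

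(a) Let $1/\omega=24N(4Q)^8$. We show by induction on $r\le8$ that if $F$ has degree at most $r$, then a uniform grid point satisfies

$$\Pr\left[\,|F|<\tfrac13\omega^r\|F\|_1\right]\le 8r/Q.$$

If the constant term has magnitude at least $\frac23\|F\|_1$, then $|F|\ge\frac13\|F\|_1$ on the whole grid. This covers $r=0$.

Otherwise there are a variable $x_i$ and a power $1\le j\le8$ such that the coefficient $F_j$ of $x_i^j$ satisfies $\|F_j\|_1\ge\|F\|_1/(24N)$. Here $F_j$ is a polynomial of degree at most $r-1$ in the other variables. Except with probability $8(r-1)/Q$, their values give $|F_j|\ge\frac13\omega^{r-1}\|F_j\|_1$. With these values fixed, $F$ is a polynomial in $x_i$ of norm at least $|F_j|$, and Eq. (3) with $D=8$ completes the induction. Since $64/Q\le2\epsilon$, we may take $\eta=\omega^8/3$.

(b) Let $Z=8N^8+1$ and $r_i=\sum_{j=0}^8(iZ)^j$. For a multiset $S$ of at most $8$ indices, the base-$Z$ digits of $\sum_{i\in S}r_i$ are the power sums of $S$ of orders $0,\dots,8$. These determine $S$. Hence $f(x)=F(x^{r_1},\dots,x^{r_N})$ has the same norm as $F$, and has degree at most $D=8r_N=N^{O(1)}$. By Eq. (3) we may take $Q=D\lceil1/\epsilon\rceil$, $\eta=(4Q)^{-D}$ and $T=\{(x^{r_1},\dots,x^{r_N}):x\in G_Q\}$. ■

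### 3.2. The Examples

Let $n=d+p+4$. For variables $\mathbf{a}\in\mathbb{R}^d$ and $u,t\in\mathbb{R}$, define

$$m_j=\mathbf{a}^\top M_j\mathbf{a},\qquad \sigma=\tfrac12\Big(t^2+\sum_j m_j^2\Big),\qquad \rho=1+\sigma,$$

$$\phi(\mathbf{a},u,t)=(\mathbf{a},\,u,\,1,\,t,\,m_1,\dots,m_p,\,\sigma)\in\mathbb{R}^n .$$

We name the coordinates of $\mathbf{z}\in\mathbb{R}^n$ accordingly, as $(\mathbf{z}_a,z_u,z_0,z_t,z_1,\dots,z_p,z_\sigma)$, and index matrices in the same way. The last $p+3$ coordinates of $\phi$ satisfy the identity behind stereographic projection,

$$1+t^2+\sum_j m_j^2+\sigma^2=\rho^2. \tag{4}$$

The labels will be determined by the sign of

$$g(\mathbf{a},u,t)=t+u^2-\|\mathbf{a}\|^2 .$$

Fix an $(\epsilon,\eta)$-test set $T\subset(0,1]^{d+1}$, and put $\kappa=1/(2n)$ and $\delta=\eta/(16n^8)$. The distribution $\mathcal{D}$ draws $(\mathbf{a},u)\in T$ and $y\in\{+1,-1\}$ uniformly and independently. It outputs $(\mathbf{v},y)$, where

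$$t=\|\mathbf{a}\|^2-u^2-y\delta,\qquad \mathbf{v}=\kappa\,\phi(\mathbf{a},u,t)/\rho .$$

Thus $g=-y\delta$ on every example. We call the two examples with the same $(\mathbf{a},u)$ *twins*.

Every example has $|t|\le n$. Whenever $\mathbf{a}\in[-1,1]^d$ and $|t|\le n$, we have $1\le\rho\le\bar\rho$, where $\bar\rho=L^2n^5$. By Eq. (4), $\|\mathbf{v}\|^2\le\kappa^2(d+2)$, so $\|\mathbf{v}\|\le1/2$.

### 3.3. Separating the Examples

**Lemma 2** *For every $\xi\in\mathbb{R}^p$ there are a symmetric $A$ and a threshold $b\ge1$ with zero loss on the support of $\mathcal{D}$ and*

$$\|A\|_F,\ b\ \le\ (nL/\eta)^{O(1)}\,(1+\|\xi\|_1).$$

*If $X=\sum_j\xi_jM_j$ satisfies $X\succeq I$, then $A\succeq0$.*

**Proof:** Let $J=1+\|\xi\|_1$, and let $\mathbf{z}'$ denote the last $p+3$ coordinates of $\mathbf{z}$. Consider the quadratic form

$$P(\mathbf{z})=\mathbf{z}_a^\top(X-I)\mathbf{z}_a+z_u^2+\Big(z_0z_t-\sum_j\xi_jz_0z_j+J\|\mathbf{z}'\|^2\Big).$$

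The expression in parentheses is nonnegative, so $P$ is PSD when $X\succeq I$. At $\mathbf{z}=\phi$ the terms $\mathbf{a}^\top X\mathbf{a}$ and $\sum_j\xi_jm_j$ cancel, and Eq. (4) gives $P(\phi)=g+J\rho^2$. Every example therefore satisfies

$$P(\mathbf{v})=\kappa^2J-y\kappa^2\delta/\rho^2 .$$

Let $A$ be the matrix of $\bar\rho^2P/(\kappa^2\delta)$ and let $b=\bar\rho^2J/\delta$. Then $y\,h(\mathbf{v})=-\bar\rho^2/\rho^2\le-1$. The size bounds follow from these formulas. ■

In particular, the support of $\mathcal{D}$ is separable when $\Gamma<\infty$. The choice $\xi=0$ always gives an indefinite separator, whose size does not depend on $\Gamma$.

## 4. Analysis

We now prove a converse to Lemma 2 which assumes only a small advantage over guessing.

**Theorem 3** *Suppose that $A\succeq0$ and $b\in\mathbb{R}$ have error less than $1/2-\epsilon$ under $\mathcal{D}$. Then $\Gamma<\infty$ and $b>0$. Moreover, with $K_0=8L^4n^{16}$,*

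$$0<A_{uu}\le\frac{K_0\,b}{\Gamma}\qquad\text{and}\qquad|\mathbf{v}^\top A\mathbf{v}-b|\le\frac{K_0\,b}{\Gamma}$$

*for every example in the support of $\mathcal{D}$.*

To the hypothesis we attach the polynomial and the number

$$H(\mathbf{a},u,t)=\kappa^2\phi^\top A\phi-b\rho^2,\qquad c=\kappa^2A_{uu}\ge0 .$$

On every example, $h(\mathbf{v})=H/\rho^2$. The main step is to show that $H$ is close to a positive multiple of $g$. The approximation error must be small compared with $c$, although $b$ may be enormously larger than $c$.

**Lemma 4** *Under the assumptions of Thm. 3, we have $c>0$, $\|H\|_1\le2nc$ and $\|H-cg\|_1\le c/2$.*

**Proof:** Let $F(\mathbf{a},u)=H(\mathbf{a},u,\|\mathbf{a}\|^2-u^2)$. After this substitution, $\rho$ and all coordinates of $\phi$ have degree at most $4$. So $F$ has degree at most $8$.

The accuracy exceeds $1/2+\epsilon$, so both twins are classified correctly at more than a $2\epsilon$ fraction of $T$. At one of these points, therefore, $|F(\mathbf{a},u)|\ge\eta\|F\|_1$. Writing $t_0=\|\mathbf{a}\|^2-u^2$, we have at that point

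$$H(\mathbf{a},u,t_0-\delta)\le0<H(\mathbf{a},u,t_0+\delta).$$

Thus $H$ is not the zero polynomial, and $H(\mathbf{a},u,\cdot)$ has a root within $\delta$ of $t_0$. The degree of $H$ in $t$ is at most $4$, so $|\partial H/\partial t|\le4n^3\|H\|_1$ on this interval. It follows that

$$\eta\|F\|_1\le4n^3\delta\,\|H\|_1. \tag{5}$$

Next we recover $H$ from $F$. Let $E(\mathbf{a},u,t)$ be obtained from $F$ by replacing each power $u^{2j+e}$, with $e\in\{0,1\}$, by $(\|\mathbf{a}\|^2-t)^ju^e$. Since $j\le4$, we have $\|E\|_1\le n^4\|F\|_1$. Both substitutions preserve residues modulo $g$, so $g$ divides $H-cg-E$.

The variable $u$ occurs in just one coordinate of $\phi$, and does not occur in $\rho$. Hence $H-cg$ has degree at most $1$ in $u$, as does $E$. But $g$ has degree $2$ in $u$. Therefore $H-cg=E$, and Eq. (5) gives

$$\|H-cg\|_1\le\frac{4n^7\delta}{\eta}\|H\|_1=\frac{\|H\|_1}{4n}.$$

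Since $\|g\|_1=d+2\le n$, the triangle inequality yields $\|H\|_1\le2nc$. This implies both $\|H-cg\|_1\le c/2$ and $c>0$. ■

**Proof of Theorem 3:** Write $H=cg+E$ with $\|E\|_1\le c/2$. This is an identity of polynomials, so we may use it away from the examples.

At $(\mathbf{a},u,t)=(0,0,-1)$ we have $g=-1$ and $\rho=3/2$. Since $A\succeq0$, this gives $-9b/4\le H\le-c/2$. Thus

$$0<c\le 9b/2. \tag{6}$$

Now compare the terms of degree exactly two in $H(\mathbf{a},0,0)$. The polynomial $\sigma(\mathbf{a},0,0)$ is homogeneous of degree four and contributes nothing. We obtain

$$\kappa^2\mathbf{a}^\top A_{aa}\mathbf{a}+2\kappa^2\sum_jA_{0j}\,\mathbf{a}^\top M_j\mathbf{a}=-c\|\mathbf{a}\|^2+\mathbf{a}^\top E_2\mathbf{a},$$

where $E_2$ is the symmetric matrix of the corresponding part of $E$. Its operator norm is at most $\|E\|_1\le c/2$. The matrix $X=-2\kappa^2\sum_jA_{0j}M_j$ therefore satisfies

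$$X=\kappa^2A_{aa}+cI-E_2\ \succeq\ \frac c2\,I. \tag{7}$$

This proves that $\Gamma<\infty$ and that $c\,\Gamma\le2\operatorname{tr}X$.

It remains to bound the trace. Let $\mathbf{e}_i$ be a standard basis vector of $\mathbb{R}^d$. The two vectors $\phi(\pm\mathbf{e}_i,0,0)$ have the form $\psi\pm(\mathbf{e}_i,0,\dots,0)$ with a common $\psi$. The average of $\phi^\top A\phi$ over them is $\psi^\top A\psi+(A_{aa})_{ii}\ge(A_{aa})_{ii}$. At both points $g=-1$, so $H<0$. Hence $\kappa^2(A_{aa})_{ii}\le b\bar\rho^2$. By Eqs. (6) and (7),

$$\operatorname{tr}X\le d\left(b\bar\rho^2+\tfrac32c\right)\le2n\bar\rho^2b,\qquad\text{so}\qquad c\le\frac{4n\bar\rho^2b}{\Gamma}.$$

On every example, $|h(\mathbf{v})|\le|H|\le n^4\|H\|_1\le2n^5c$. Also $A_{uu}=4n^2c\le2n^5c$. The theorem follows because $8n^6\bar\rho^2=K_0$. ■

Eq. (7) gives an explicit decoding. From one row of any pseudo-metric with error below $1/2-\epsilon$, we read off an exact solution of $\sum_j\xi_jM_j\succ0$, namely $\xi_j=-A_{0j}$. Note also that the offset $\delta$ between twins does not depend on $\Gamma$. This is why data of low precision can force a hypothesis of very high precision.

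## 5. A Lower Bound for the Online Algorithm

We now apply the reduction to Khachiyan's example.

**Theorem 5** *There is an absolute constant $C$ with the following property. Let $n\ge10$, $0<\epsilon\le1/8$ and $K=(n/\epsilon)^C$. There are a finite number $\Gamma\ge2^{2^{\lfloor n/2\rfloor-4}}$ and a finitely supported distribution $\mathcal{D}$ of examples in $\mathbb{R}^n$, whose coordinates have numerators and denominators of magnitude at most $K$, such that:*

1. *Some $A^\star\succeq0$ and $b^\star\ge1$ with $\|A^\star\|_F,\,b^\star\le K\Gamma$ have zero loss on the support.*
2. *Unprojected POLA with $b_1=1$ makes at most $K$ mistakes on any sequence from the support.*
3. *If $A\succeq0$ and $b$ have error below $1/2-\epsilon$, then $0<A_{uu}\le Kb/\Gamma$, and $|\mathbf{v}^\top A\mathbf{v}-b|\le Kb/\Gamma$ on the whole support.*
4. *If POLA is run with $1\le b_1\le\Gamma/K$ on any sequence from the support, then $(A_\tau,b_\tau)$ has error at least $1/2-\epsilon$ for all $\tau\le(\Gamma/K)^2$.*

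Part 4 needs more than slow growth of the iterates. A separator can be scaled down without changing its predictions, so POLA might land on an accurate hypothesis of small norm. The second claim of the following lemma rules this out.

**Lemma 6** *Let $V$ be a finite set of vectors with $\|\mathbf{v}\|\le1/2$ and $|v_u|\ge\nu>0$. Run POLA with $b_1\ge1$ on any sequence of labeled vectors from $V$, and let $h_\tau(\mathbf{z})=\mathbf{z}^\top A_\tau\mathbf{z}-b_\tau$. Then for every $\tau$,*

$$b_\tau\le b_1+2\sqrt\tau\qquad\text{and}\qquad\max\Big\{(A_\tau)_{uu},\ \max_{\mathbf{z}\in V}|h_\tau(\mathbf{z})|\Big\}\ge\frac{\nu^2}{2}.$$

**Proof:** Let $\Phi=\|A\|_F^2+(b-1)^2$. When $\ell>0$, Eq. (1) changes $\Phi$ by

$$2\alpha(1-\ell-y)+\alpha^2(1+\|\mathbf{v}\|^4)=\alpha(2-2y-\ell)\le\frac{\ell(4-\ell)}{1+\|\mathbf{v}\|^4}\le4 .$$

The projections that follow do not increase $\Phi$. Hence $(b_\tau-1)^2\le(b_1-1)^2+4\tau$, which gives the first claim.

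For the second claim, consider a round with positive loss. If $y=+1$, then $A_{\tau+1}=\hat A+\mu\mathbf{w}\mathbf{w}^\top$ for a unit vector $\mathbf{w}$. Here $0\le\mu\le\alpha\|\mathbf{v}\|^2$, because $A_\tau\succeq0$. So $\mu(\mathbf{w}\cdot\mathbf{z})^2\le\alpha/16$ for all $\mathbf{z}\in V$. Since $b_{\tau+1}=b_\tau+\alpha$ and $\mathbf{v}^\top\hat A\mathbf{v}-\hat b=-1$, we get

$$h_{\tau+1}(\mathbf{v})\le-1+\frac{\alpha}{16},\qquad h_{\tau+1}(\mathbf{z})\le h_\tau(\mathbf{z})-\frac{15\alpha}{16}\quad(\mathbf{z}\in V). \tag{8}$$

If $y=-1$, then $A_{\tau+1}=\hat A$ and $\hat b\le b_{\tau+1}\le\hat b+\alpha$. Since now $\mathbf{v}^\top\hat A\mathbf{v}-\hat b=1$, we get

$$1-\alpha\le h_{\tau+1}(\mathbf{v})\le1,\qquad (A_{\tau+1})_{uu}\ge\alpha\nu^2. \tag{9}$$

We have $h_1=-b_1$, and rounds with zero loss change nothing. So Eqs. (8) and (9) imply by induction that $\min_Vh_\tau\le1$ for all $\tau$.

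The second claim holds at $\tau=1$. To prove it at $\tau+1$, we may assume that $|h_{\tau+1}|<1/2$ on $V$, since $\nu^2/2<1/2$. Then the loss on round $\tau$ was positive, as otherwise $|h_{\tau+1}(\mathbf{v})|\ge1$.

If $y=+1$, the first part of Eq. (8) forces $\alpha>8$. The second part then gives $\min_Vh_{\tau+1}<1-15/2$, a contradiction. So $y=-1$. Now Eq. (9) forces $\alpha>1/2$, and therefore $(A_{\tau+1})_{uu}\ge\nu^2/2$. ■

**Proof of Theorem 5:** Let $k=\lfloor n/2\rfloor-4$. For $\xi\in\mathbb{R}^{k+2}$ write $\theta=\xi_{k+2}$. Define a symmetric matrix $X(\xi)$, with rows indexed by $0,\dots,k+1$, by

$$X_{00}=\theta,\qquad X_{0j}=X_{j0}=\xi_j,\quad X_{jj}=\xi_{j+1}\quad(1\le j\le k),\qquad X_{k+1,k+1}=\xi_1-2\theta,$$

and let all other entries be zero. Write $X(\xi)=\sum_j\xi_jM_j$. If $n$ is odd, append one zero matrix to the list. Then $d+p+4=n$ and $L=2$.

Take $\theta=1$, $\xi_1=3$ and $\xi_{j+1}=2k\xi_j^2$. The Schur complement $\theta-\sum_{j\le k}\xi_j^2/\xi_{j+1}$ equals $1/2$, so $X\succ0$ and $\Gamma<\infty$.

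Conversely, $X\succeq I$ implies $\theta\ge1$, $\xi_1/\theta\ge2$ and $\xi_{j+1}/\theta\ge(\xi_j/\theta)^2$ for $1\le j\le k$. Hence $\xi_{k+1}\ge2^{2^k}$, and so $\Gamma\ge2^{2^k}$.

Let $\mathcal{D}$ be the distribution of Sec. 3.2 with the grid of Lemma 1(a). The integers $Q$ and $1/\delta$ are polynomial in $n/\epsilon$, and so are the numerators and denominators of all coordinates.

Each of $\xi_1,\dots,\xi_{k+2}$ is an entry of $X(\xi)$. A matrix attaining $\Gamma$ thus has coefficients with $\|\xi\|_1\le n\Gamma$, and Lemma 2 gives part 1. Lemma 2 with $\xi=0$, together with Eq. (2), gives part 2. Part 3 is Thm. 3.

For part 4, apply Lemma 6 with $\nu=\kappa/(Q\bar\rho)$. If $\tau\le(\Gamma/K)^2$, then $b_\tau\le3\Gamma/K$. Were the error of $(A_\tau,b_\tau)$ below $1/2-\epsilon$, Thm. 3 and Lemma 6 would give $\nu^2/2\le3K_0/K$. This is false for a large enough constant $C$. ■

With $b_1=1$ and independent draws from $\mathcal{D}$, POLA errs with probability at least $1/2-\epsilon$ on each of its first $(\Gamma/K)^2$ rounds. By part 1 and Eq. (2), it never makes more than $4(K\Gamma)^2$ mistakes. Once $\Gamma\ge K$, its expected total number of mistakes is therefore $\Gamma^2$ up to a factor polynomial in $n/\epsilon$.

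## 6. Lower Bounds in Batch Settings

Thm. 5 also applies to samples of polynomial size. Our hypotheses are half-spaces in dimension $n^2+1$. By the Vapnik–Chervonenkis theorem, there is a sample of $O(n^2/\epsilon^2)$ examples from the support on which every training error is within $\epsilon$ of the error under $\mathcal{D}$. Parts 3 and 4 hold for the training error on this sample, with $2\epsilon$ in place of $\epsilon$.

The batch procedure of Shalev-Shwartz et al. (2004) runs POLA until every training loss is at most a parameter $\beta$. For $\beta<1$ this requires zero training error. With $b_1=1$ it therefore needs at least $(\Gamma/K)^2-1$ updates on this sample. A size bound holds for all other algorithms as well.

**Corollary 7** *Let $\mathcal{D}$ be as in Thm. 5, and let a rational $A\succeq0$ and a rational $b$ have error below $1/2-\epsilon$. Writing their entries as fractions in binary takes at least $2^{\lfloor n/2\rfloor-4}-C\log_2(n/\epsilon)$ bits.*

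**Proof:** By part 3, $b/A_{uu}\ge\Gamma/K$. So the product of the numerator of $b$ and the denominator of $A_{uu}$ is at least $\Gamma/K$. ■

Thus no polynomial-time algorithm with this output format is a weak learner for separable distributions, even if it is told the distribution. A succinct format, such as an arithmetic circuit, escapes Corollary 7. Our last result addresses such formats.

*Strict semi-definite feasibility* asks whether $C_0+\sum_j\xi_jC_j\succ0$ has a solution, for given rational symmetric matrices $C_j$. We know of no polynomial-time algorithm for it, deterministic or randomized. For the non-strict version, reductions from arithmetic circuit comparison and from stochastic games were given by Tarasov and Vyalyi (2008) and Bodirsky et al. (2024).

**Theorem 8** *Fix $0<\epsilon\le1/8$. Under deterministic polynomial-time many-one reductions, strict semi-definite feasibility is equivalent to distinguishing the following two cases for a finite rational sample:*

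- *the sample is separable;*
- *every $A\succeq0$ and $b\in\mathbb{R}$ misclassify at least a $1/2-\epsilon$ fraction of it.*

**Proof:** Given a strict inequality, multiply $C_0$ by a new variable, append that variable as a $1\times1$ diagonal block, and clear denominators. This produces integer matrices $M_j$ with $\Gamma<\infty$ iff the inequality is feasible.

Apply Sec. 3.2 with the test set of Lemma 1(b), and list all $2|T|$ examples. This takes polynomial time. If $\Gamma<\infty$, the sample is separable by Lemma 2. If $\Gamma=\infty$, the second case holds by Thm. 3.

In the other direction, a sample is separable iff the strict system

$$A\succ0,\qquad b>0,\qquad y\,(b-\mathbf{v}^\top A\mathbf{v})>0\ \text{ for all examples}$$

is feasible. A separator yields a solution after adding a small multiple of $I$, and a solution yields a separator after scaling. ■

Finally, consider any encoding in which each valid string denotes a pair $(A,b)$ with $A\succeq0$, and in which validity and predictions can be computed in polynomial time. Suppose that a randomized polynomial-time learner, on every separable sample, returns with probability at least $1/2$ a valid string with training error below $1/2-\epsilon$. Run it on the sample of Thm. 8, and accept iff its output is valid and has training error below $1/2-\epsilon$. This never accepts an infeasible instance, so such a learner would place strict semi-definite feasibility in RP.
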